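# Optimal Subspace Estimation in Deformed Wigner Matrices Before the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B=A+\theta uu^*$, where $A$ is a Gaussian Wigner matrix, $\theta<1$, and $\sqrt N u$ has i.i.d. bounded entries with mean zero, variance one and third moment $\kappa$. Haddadi and Amini observed that the leading eigenvectors of $B$ capture more than their share of the energy of $u$. We determine the largest expected energy that a $d$-dimensional estimate can capture, with the exact constant, for every $1\le d\le N$. The result holds for all estimators up to the information-theoretic threshold for weak recovery. It also holds for all quasi-polynomial or subexponential time algorithms, up to the threshold at which such algorithms achieve weak recovery. The leading eigenspace is optimal whenever $d\to\infty$. For bounded $d$ it is optimal if and only if $\theta(\kappa^2-2)\le2$. Beyond this second phase transition, the optimum is attained by an explicit rank-one correction built from the diagonal of a resolvent of $B$. The proof runs the cavity method backwards, as a reduction between algorithms.

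**Index Terms.** Wigner matrix, rank-one deformation, subspace estimation, phase transition, cavity method, hardness amplification.

## I. Introduction

Consider a signal $u$ observed through $B=A+\theta uu^*$, where $A$ is an $N\times N$ Wigner matrix. For $\theta>1$ the leading eigenvector of $B$ has a nonvanishing correlation with $u$. For $\theta<1$ this correlation tends to zero [2], [3].

Haddadi and Amini [1] pointed out that the second regime still carries information. An eigenvector with eigenvalue $y$ has mean squared correlation about $p(y;\theta)/N$ with $u$, where
$$p(y;\theta)=\frac1{1+\theta^2-\theta y}.\tag{1}$$
Since $p$ is increasing, they proposed the span of the leading eigenvectors as a subspace containing much of the signal.

This raises the question of how good a subspace can be. If $u$ is uniform on the sphere, the leading eigenspace is optimal by symmetry. For binary, sparse or skewed signals there is no such symmetry, and an estimator may exploit the coordinates. For sufficiently sparse signals, exhaustive search even achieves constant correlation at some $\theta<1$ [4], although no efficient method is known to do so. A full answer must therefore account for running time, and it must resolve squared correlations as small as $1/N$.

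We give such an answer for Gaussian noise. Write $x=\sqrt Nu$ and $\kappa=\mathbb Ex_1^3$, and set
$$R=p(B;\theta),\qquad h=(R_{ii}-1)_{i\le N},\qquad m=\frac\kappa2Rh.\tag{2}$$
Suppose that a class of algorithms cannot achieve constant correlation at a slightly larger $\theta$. We show that, to every algorithm in the class, $x$ behaves like a vector with conditional mean $m$ and covariance $R$. The best $d$-dimensional subspace is then the leading eigenspace of $R+mm^*$. The term $mm^*$ can create an outlier of its own, and this produces a phase transition inside the region $\theta<1$.

The main idea is as follows. A step of belief propagation multiplies a small correlation by $\theta$. We reverse this step for an arbitrary algorithm, by resampling one row of its input and extracting the linear response. This *divides* the correlation by $\theta$, up to errors that we control. Iterating, an algorithm whose correlation is slightly too large leads to one with constant correlation.

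Section II fixes the model and reviews earlier work. Section III states the results, and the appendices contain the proofs.

## II. Prior Art

Let $\pi$ be a law on $[-K,K]$ with moments $\pi_j$, where $\pi_1=0$, $\pi_2=1$ and $\pi_3=\kappa$. Our model is
$$B=A+\theta uu^*,\qquad A=W/\sqrt N,\qquad u=x/\sqrt N.\tag{3}$$
Here $x\sim\pi^{\otimes N}$, and $W$ is symmetric and independent of $x$, with independent entries $W_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. The parameters $\pi$ and $\theta$ are fixed and known.

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and define
$$\mathcal P(\theta;c)=\int_{y_c}^2p(y;\theta)\,d\mu_{\rm sc}(y),\qquad\text{where }\mu_{\rm sc}([y_c,2])=c.$$

**Theorem 1** ([1]). *For $\theta<1$ and a signal uniform on the sphere, the energy of $u$ in the span of the $cN$ leading eigenvectors tends to $\mathcal P(\theta;c)$ in probability.*

This describes one estimator. The basic result about all estimators concerns constant correlation. Let $\psi(t)$ be the relative entropy of $\sqrt t\,x_1+g$ with respect to $g\sim\mathcal N(0,1)$. Let $\theta_{\rm IT}$ be the supremum of those $\theta$ for which $\psi(t)\le t^2/(4\theta^2)$ for all $t\ge0$.

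**Theorem 2** ([4]). *If $\theta<\theta_{\rm IT}$, every unit-vector estimator $v$ satisfies $\mathbb E\langle v,u\rangle^2\to0$.*

For uniform signs $\theta_{\rm IT}=1$, while for sufficiently sparse priors $\theta_{\rm IT}<1$. Below $\theta_{\rm IT}$, El Alaoui, Krzakala and Jordan [5] used the cavity method to control posterior overlaps and the likelihood ratio. The finer information needed for a single optimal direction is available in a closely related model.

**Theorem 3** ([6]). *In the zero-field Sherrington–Kirkpatrick model with couplings $A$ and inverse temperature $\theta<1$, the correlation matrix differs from $p(A;\theta)$ by $o(1)$ in operator norm, in probability.*

El Alaoui and Gaitonde [7] independently bounded this correlation matrix through the residual of the TAP equations. We use their idea in Lemma 11.

For $\theta_{\rm IT}<\theta<1$, low-degree polynomials cannot achieve constant correlation [8], [9]. Those results concern a restricted class of algorithms, and they do not identify the best constant at scale $1/N$.

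Exact constants in this regime are known for *testing*. Moitra and Wein [10] derived the optimality of linear spectral statistics from a strengthened low-degree conjecture. Building on [11], Nagda and Wein [12] derived it from the hardness of strong detection, for finitely supported priors. Our results are estimation counterparts of theirs. Their reduction applies noise to the high-degree part of a test, whereas ours iterates a cavity step under the planted law.

## III. Main Results

Algorithms are randomized and non-uniform, so they may depend arbitrarily on $N$. They use exact real arithmetic and Gaussian samples, and a spectral decomposition counts as polynomial time.

Call $S(N)$ *quasi-polynomial* if $S(N)\le\exp((\log N)^{O(1)})$. Fix a nondecreasing budget $\mathsf t(N)\in[1,\infty]$. An algorithm is *feasible* if its running time is at most $\mathsf t(N)S(N)$ for some quasi-polynomial $S$. We also call its output feasible. The choice $\mathsf t=1$ gives quasi-polynomial time, and $\mathsf t=\infty$ stands for all estimators.

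Say that *weak recovery* holds at $\theta$ if some feasible unit vector $v$ and some $\epsilon>0$ satisfy
$$\limsup_{N\to\infty}\mathbb P(|\langle v,u\rangle|\ge\epsilon)=1.$$
Let $\theta_*$ be the infimum of such $\theta$. By Theorem 2 and [3],
$$\theta_{\rm IT}\le\theta_*\le1.$$

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the operator and nuclear norms. To make (2) always well defined, we replace the denominator in (1) by its maximum with $(1-\theta)^2/2$. This changes nothing near $[-2,2]$.

**Theorem 4.** *Let $0<\theta<\theta_*$. For every feasible vector $f$ with $\|f\|\le1$, and every feasible matrix $F$ with $\|F\|_{\rm nuc}\le1$,*
$$\mathbb E\langle f,x-m\rangle\to0,\qquad\mathbb E\langle F,\;xx^*-R-mm^*\rangle\to0.$$

*Proof.* See Appendix A. ∎

**Remark 5.** Take $\mathsf t=\infty$ and use duality. For every prior as above and every $\theta<\theta_{\rm IT}$,
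$$\mathbb E\big\|\mathbb E[x|B]-m\big\|\to0,\qquad\mathbb E\big\|\mathbb E[xx^*|B]-R-mm^*\big\|_{\rm op}\to0.$$
For uniform signs this is the planted version of Theorem 3.

Next, define
$$\Delta=\frac{(\theta-\theta_c)^2}{\theta_c(1-\theta^2)^2}\qquad\text{if }\kappa^2>2\text{ and }\theta>\theta_c:=\frac2{\kappa^2-2},$$
and $\Delta=0$ otherwise.

**Theorem 6.** *Let $0<\theta<\theta_*$, and let $1\le d\le N$ depend arbitrarily on $N$.*

*(a) Every feasible orthogonal projector $\Pi$ of rank $d$ satisfies*
$$N\,\mathbb E\|\Pi u\|^2\le N\,\mathcal P(\theta;d/N)+\Delta+o(d).\tag{4}$$

*(b) Equality holds for the span of the $d$ leading eigenvectors of $R+mm^*$.*

*(c) The span of the $d$ leading eigenvectors of $B$ attains $N\mathcal P(\theta;d/N)+o(d)$.*

*(d) If $d/\sqrt N\to\infty$, every feasible $\Pi$ of rank $d$ satisfies $\|\Pi u\|^2\le(1+o(1))\mathcal P(\theta;d/N)$ with probability tending to one.*

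*Proof.* See Appendix B. ∎

**Remark 7.** The subspace of [1] is thus optimal for every prior when $d\to\infty$. It is optimal for every $d$ when $\kappa^2\le4$. For a single direction, the best limit of $N\mathbb E\langle v,u\rangle^2$ is
$$\frac1{(1-\theta)^2}+\Delta,$$
and the leading eigenvector of $B$ attains only the first term.

The transition at $\theta_c$ occurs even without computational restrictions. Indeed,
$$\psi(t)\le\min\{t/2,\ \log\mathbb Ee^{tx_1x_2}\}\le K^2t^2,$$
so $\theta_{\rm IT}\ge1/(2K)$. The two-point prior with masses $0.01$ and $0.99$ therefore has $\theta_c<0.022$ and $\theta_{\rm IT}>0.05$.

**Remark 8.** Neither theorem assumes a conjecture. They can be read as reductions: an algorithm that beats (4) by a fixed multiple of $d$ implies weak recovery at every larger $\theta$, with quasi-polynomial overhead. Conversely, (4) fails for $d=1$ when $\theta_*<\theta<1$, so the range is sharp up to its endpoint.

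It is conjectured that $\theta_*=1$ for $\mathsf t=\exp(N^{1-\delta})$; see [8], [9] for evidence. Under that conjecture, Theorem 6 covers all algorithms with this budget and all $\theta<1$.

## Appendix A: Proof of Theorem 4

### A. Notation and two lemmas

Put $Y=\sqrt NB$, $L=\lceil\log^2N\rceil$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Constants $C$ do not depend on $N$, and inequalities are asserted for large $N$. An event is *overwhelming* if its complement has probability $O(N^{-c})$ for every $c$. We discard such complements in expectations of quantities with polynomially bounded moments.

The function $p$ is bounded and Lipschitz in $y$, and locally Lipschitz in $\theta$ uniformly in $y$. In particular, $\|p(M)-p(M')\|\le C\|M-M'\|$ for symmetric matrices.

The symmetric Hermite tensors are defined by
$$e^{\langle\mu,g\rangle-\|\mu\|^2/2}=\sum_{l\ge0}\langle H_l(g),\mu^{\otimes l}\rangle/\sqrt{l!}.\tag{5}$$
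For standard Gaussian $g$ we have $\mathbb E\langle V,H_l(g)\rangle^2\le\|V\|^2$. We also use hypercontractivity: the $L^4$ norm of a tensor-valued Gaussian polynomial of degree $l$ is at most $3^{l/2}$ times its $L^2$ norm.

Let $\mathcal T(S)$ be the set of tensor-valued functions $T(Y)$, of any order $k$ with $N^k\le S$, such that:

- $T(Y)$ is the mean output, on input $Y$, of an algorithm running in time $\mathsf t(N)S$;
- that output has second moment at most $S$ on every input;
- $\|T\|_{L^2}\le1$ under (3).

Let $\alpha_k(S)$ be the supremum of $|\mathbb E\langle T,u^{\otimes k}\rangle|$ over the members of order $k$, or zero if there are none.

**Lemma 9.** *Let $\theta<\theta_*$, let $\rho>0$, and let $q\ge0$ be an integer. There is a constant $C$ such that, for every quasi-polynomial $S$ and all large $N$,*
$$\alpha_k(S)\le C\rho^kN^{-q/2}\qquad\text{for all }k\ge2q-1.$$

*Proof.* See Appendix C. ∎

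Averaging over the algorithm's randomness, a bounded feasible tensor $T$ of fixed order $k$ with $\|T\|_{L^2}\le1$ therefore satisfies
$$|\mathbb E\langle T,u^{\otimes k}\rangle|\le C_kN^{-\lceil k/2\rceil/2}.\tag{6}$$

We write $T_i$ for the slice of $T$ with first index $i$. In a term attached to site $i$, a bar over a tensor means that every entry with an index equal to $i$ is set to zero. Let $A^{(i)}$ be $A$ with row and column $i$ set to zero, and put $Q_i=p(A^{(i)};\theta)$.

**Lemma 10.** *Let $0<\theta<1$.*

*(a) With overwhelming probability, $R^{-1}=(1+\theta^2)I-\theta B$, $\|h\|\le C$ and $\|h\|_\infty\le C\log N/\sqrt N$.*

*(b) We have $\|h-\zeta\|_{L^2}\to0$, where*
$$\zeta_i=\theta A_{ii}+\frac{\sqrt2\,\theta^2}N\langle\bar H_2(W_i),Q_i\rangle.$$

*(c) For continuous $\varphi$, $\;h^*\varphi(B)h\to\frac{2\theta^2}{1-\theta^2}\int\varphi\,d\mu_{\rm sc}$ in probability.*

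*Proof.* See Appendix E. ∎

### B. The cavity expansion

Let $Y^{i,g}$ be $Y$ with its entries $(i,i')$ and $(i',i)$ replaced by $g_{i'}$ for $i'\ne i$, and its entry $(i,i)$ replaced by $\sqrt2g_i$. For $T\in\mathcal T(S)$ of order $k+1$ and $g\sim\mathcal N(0,I_N)$, define
$$D_i^{lj}T=\mathbb E_g\big[H_j(g_i)\,\bar H_l(g)\otimes\bar T_i(Y^{i,g})\big],\qquad\mathcal D^{lj}T=\frac1{\sqrt N}\sum_iD_i^{lj}T.$$
Let $D^{lj}T$ be the tensor with slices $D_i^{lj}T$. All of these can be estimated from $Y$ by calling the algorithm for $T$.

Put $\mu(a,b)=\theta a\bar u+\theta be_i/\sqrt{2N}$. Given $x$ and the entries outside row and column $i$, the matrix $Y$ has the law of $Y^{i,g+\mu}$ with $\mu=\mu(x_i,x_i^2)$. This $\mu$ has norm at most $K^2$.

We claim that
$$\|\mathcal D^{lj}T\|_{L^2}\le\|D^{lj}T\|_{L^2}\le C\,3^{(l+j)/2}.\tag{7}$$
The first inequality is Cauchy–Schwarz. For the second, let $\mathcal L$ be the likelihood ratio (5) for this $\mu$. Pairing $D_i^{lj}T$ with a unit tensor gives $\mathbb E_g\langle P(g),\bar T_i\rangle$, where $P$ has degree $l+j$ and $\mathbb E_g\|P\|^2\le1$. The square of this pairing is at most
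$$\mathbb E_g\big[\|P\|^2/\mathcal L\big]\;\mathbb E_g\big[\mathcal L\|T_i\|^2\big]\le C3^{l+j}\,\mathbb E_g\|T_i(Y^{i,g+\mu})\|^2.$$
Taking expectations and summing over $i$ proves (7).

Now define
$$\gamma(a,b)=\sum_i\mathbb E\big\langle\bar T_i(Y^{i,g+\mu(a,b)}),x^{\otimes k}\big\rangle=\sum_{l,j}\gamma_{lj}a^lb^j.$$
By (5),
$$\gamma_{lj}=\frac{\theta^{l+j}N^{(k+1-j)/2}}{\sqrt{l!\,j!\,2^j}}\;\mathbb E\langle\mathcal D^{lj}T,u^{\otimes(k+l)}\rangle.\tag{8}$$
By (7), the series is entire.

Introduce the residual $r_i=x_i-\theta\sum_{i'\ne i}A_{ii'}x_{i'}$. Condition on $x_i$. By Gaussian integration by parts, multiplication by $\theta\langle W_i,\bar u\rangle$ acts as $\partial_a$. Hence, for integers $s\ge0$,
$$\sum_i\mathbb E\big[x_i^s\langle\bar T_i,x^{\otimes k}\rangle\big]=\sum_{l,j}\pi_{s+l+2j}\,\gamma_{lj},\tag{9}$$
$$\sum_i\mathbb E\big[x_i^sr_i\langle\bar T_i,x^{\otimes k}\rangle\big]=\sum_{l,j}(\pi_{s+l+2j+1}-l\,\pi_{s+l+2j-1})\,\gamma_{lj}.\tag{10}$$
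When $s=0$, the coefficients of $\gamma_{00}$ and $\gamma_{10}$ in (10) vanish.

Let $T^{[s]}$ be the tensor whose $i$th slice is $T$ with its first $s+1$ indices set to $i$. If $T$ is symmetric in its last $k$ indices, then
$$\langle T_i,x^{\otimes k}\rangle=\sum_{s=0}^k\binom ksx_i^s\,\langle\bar T_i^{[s]},x^{\otimes(k-s)}\rangle.\tag{11}$$

Formulas (7)–(11) do not use Lemma 9. With that lemma, for $\theta<\theta_*$ and $k\le3$ we obtain
$$|\gamma_{lj}|\le\frac{C^{1+l+j}}{(l!\,j!)^{1/4}}N^{\omega/2},\qquad\omega=\max\Big\{k+1-j-\Big\lceil\frac{k+l}2\Big\rceil,\,-1\Big\}.\tag{12}$$
For $l,j\le L$, apply Lemma 9 with $q=\min\{\lceil(k+l)/2\rceil,5\}$ to $\mathcal D^{lj}T$, normalized by (7). For the other pairs, use (7), $\|u\|\le K$ and $(L!)^{-1/4}\le N^{-3}$.

### C. Second moments

**Lemma 11.** *Let $\theta<\theta_*$ and let $F$ be feasible.*

*(a) If $\|F\|\le1$, then $\|Fx\|_{L^2}\le C$. If $\|F\|_{\rm nuc}\le1$, then $\mathbb E|x^*Fx|\le C$.*

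*(b) If $\|F\|\le1$, then $\|\langle F,xx^*-R\rangle\|_{L^2}\le CN^{1/4}$.*

*Proof.* Let $k\in\{1,3\}$ and $\Phi_i=\langle T_i,x^{\otimes k}\rangle$, where $T$ is feasible, bounded and symmetric in its last $k$ indices. We first show that
$$\mathbb E\langle r,\Phi\rangle=\mathbb E\operatorname{div}\Phi+O(N^{(k-1)/4}),\tag{13}$$
where the divergence is taken in $x$ with $T$ held fixed.

Expand both sides by (11), and apply (10) on the left and (9) on the right. By (12) and the two vanishing coefficients, the term $s=0$ on the left is $O(N^{(k-1)/4})$. The terms $s\ge2$ on both sides are also of this order. On each side, the term $s=1$ equals $k$ times the coefficient $\gamma_{00}$ of $T^{[1]}$, up to the same error. This proves (13).

Put $\xi=R^{-1}x-r$. With overwhelming probability,
$$\xi=-\theta\operatorname{Diag}(A)x-\theta^2(\|u\|^2-1)x,\tag{14}$$
where $\operatorname{Diag}$ denotes the diagonal part. Hence $\|\xi\|_{L^2}\le C$, and $\|\xi\|\le\log N$ with overwhelming probability.

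For a feasible unit vector $w$, take $\Phi=Rww^*x$ in (13). Since $\langle R^{-1}x,\Phi\rangle=\langle w,x\rangle^2$, we get
$$\mathbb E\langle w,x\rangle^2\le C+C\|\langle w,x\rangle\|_{L^2}.$$
Thus $\mathbb E\langle w,x\rangle^2\le C$. The first claim of (a) follows by sampling a normalized row of $F$ with probability proportional to its squared norm. The second follows by sampling a pair of singular vectors with probability proportional to the singular value.

For (b), assume that $F$ is symmetric, and put $X=\langle F,xx^*-R\rangle$ and $\Phi=X\,RFx$. The coefficient tensor of the cubic part of $\Phi$ has norm $O(1)$, and that of the linear part has norm $O(\sqrt N)$. Moreover,
$$\langle R^{-1}x,\Phi\rangle-\operatorname{div}\Phi=X^2-2x^*FRFx.$$
So (13) and (a) give $\mathbb EX^2\le C\sqrt N+C\|X\|_{L^2}\log N$, which proves (b). ∎

### D. A TAP identity

**Lemma 12.** *Under the assumptions of Theorem 4,*
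$$\mathbb E\big\langle R^{-1}x-\tfrac\kappa2h,\;f+Fx\big\rangle=\mathbb E\operatorname{Tr}F+o(1).$$

*Proof.*

**Step 1: removing $\xi$.** In (14), write $\operatorname{Diag}(A)=\operatorname{Diag}(B)-\theta\operatorname{Diag}(uu^*)$. With overwhelming probability, both $\|\operatorname{Diag}(B)\|_{\rm op}$ and $|\|u\|^2-1|$ are at most $\log N/\sqrt N$. Also $\|\operatorname{Diag}(uu^*)x\|\le K^3/\sqrt N$. Apply Lemma 11(a) to $f$, $F$ and their products with $\operatorname{Diag}(B)$. This gives $\mathbb E\langle\xi,f+Fx\rangle\to0$.

Put $F^\circ=F-\operatorname{Diag}(F)$ and $G=f+F^\circ x$. Since $\sum_i|F_{ii}|\le1$, Lemma 10(a) gives $\mathbb E\langle h,\operatorname{Diag}(F)x\rangle\to0$. Also $\|G\|_{L^2}\le C$. In view of Lemma 10(b), it remains to prove
$$\sum_i\mathbb E[F_{ii}(x_ir_i-1)]\to0,\tag{15}$$
$$\mathbb E\langle r,G\rangle=\tfrac\kappa2\,\mathbb E\langle\zeta,G\rangle+o(1).\tag{16}$$

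**Step 2: fresh noise.** For a function $\gamma$ as in Subsection B, let $\Gamma_{lj}$ be the mean of $(\partial_a^l\partial_b^j\gamma)(a,a^2)$ over $a\sim\pi$. Integration by parts gives
$$\Gamma_{lj}=\frac{\theta^{l+j}\sqrt{l!\,j!}}{(2N)^{j/2}}\sum_i\mathbb E\Big[\langle\bar T_i,x^{\otimes k}\rangle\,\langle\bar H_l(W_i),u^{\otimes l}\rangle\,H_j\Big(\frac{W_{ii}}{\sqrt2}\Big)\Big].\tag{17}$$

Fix $\sigma>0$, and put $\tau=\sqrt{1-\sigma^2}$ and $\theta'=\theta/\tau$. Take $\sigma$ small enough that $\theta'<\theta_*$. We may realize
$$Y=\tau Y'+\sigma(Z+Z^*)/\sqrt2.$$
Here $Y'$ follows the model with parameter $\theta'$, the same $x$ and noise $W'$, and $Z$ is an independent matrix of i.i.d. standard Gaussians. An algorithm given $Y'$ can sample $Z$ and compute $f$ and $F$. So (6) and Lemma 11, used at $\theta'$, apply to quantities computed from $Y',Z,f,F$.

Condition on $x$, $W$, the randomness of the algorithm for $(f,F)$, and the entries of $W'$ outside row and column $i$. By Mehler's formula, the conditional mean of $\bar H_l(Z_i)H_j(Z_{ii})$ is
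$$2^{-l/2}\sigma^{l+j}\,\bar H_l(W_i)\,H_j(W_{ii}/\sqrt2).\tag{18}$$
We may therefore replace $W_i$ and $W_{ii}/\sqrt2$ in (17) by $Z_i$ and $Z_{ii}$, at the price of a constant factor. In Steps 3–5, constants may depend on $\sigma$.

**Step 3: proof of (15).** Take $k=0$ and $T_i=F_{ii}$. By (9), (10) and (12), the sum in (15) is a fixed linear combination of $\gamma_{10},\gamma_{20},\gamma_{01}$, up to $o(1)$. By (12) and $\pi_1=0$, we have $\Gamma_{lj}=l!\,j!\,\gamma_{lj}+o(1)$ for these three pairs.

First, $|\Gamma_{01}|\le\mathbb E\max_i|A_{ii}|\to0$. For $l=1,2$, the number $\Gamma_{l0}$ is a constant times $\mathbb E\langle U,u^{\otimes l}\rangle$, where
$$U=\mathbb E\Big[\sum_iF_{ii}\bar H_l(Z_i)\,\Big|\,Y'\Big].$$
For every unit tensor $V$, hypercontractivity gives
$$\langle U,V\rangle\le\mathbb E\max_i|\langle V,\bar H_l(Z_i)\rangle|\le CN^{1/4}.$$
So $\|U\|\le CN^{1/4}$, and Lemma 9 gives $\Gamma_{l0}=O(N^{-1/4})$. This proves (15).

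**Step 4: expansion of (16).** Now let $\gamma$ be the sum of the functions associated with $f$ (for $k=0$) and $F$ (for $k=1$). The first factor in the expectation in (17) becomes $G_i$. By (10), (12) and $\pi_1=0$,
$$\mathbb E\langle r,G\rangle=\kappa\big(\tfrac12\Gamma_{20}+\Gamma_{01}\big)+\tfrac{\pi_4-3}6\,\Gamma_{30}+(\pi_4-1)\,\Gamma_{11}+o(1).\tag{19}$$
From (17), $\Gamma_{01}=\frac\theta2\sum_i\mathbb E[G_iA_{ii}]$.

Next, $\Gamma_{11}$ is a constant times $\mathbb E\langle G,Mx\rangle$, where $M=\operatorname{Diag}(Z)(Z-\operatorname{Diag}(Z))/N$. With overwhelming probability $\|M\|_{\rm op}\le C\log N/\sqrt N$. So $\Gamma_{11}\to0$ by Lemma 11(a).

**Step 5: approximation by low rank.** Write $G=\tilde F\tilde x$, where $\tilde F=[f,F^\circ]$ and $\tilde x=(1,x)$. Then $\|\tilde F\|_{\rm nuc}\le3$. For $l=2,3$ put
$$J_l=N^{-1/2}\,\mathbb E\Big[\sum_i\bar H_l(Z_i)\otimes\tilde F_i\,\Big|\,Y'\Big],$$
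viewed as a linear map from $\mathbb R^{N+1}$ to tensors of order $l$. Then $\Gamma_{l0}$ is a constant times $\sqrt N\,\mathbb E\langle J_l\tilde x,u^{\otimes l}\rangle$.

Let $R'=p(Y'/\sqrt N;\theta')$, $X_2=uu^*-R'/N$ and $X_3=u^{\otimes3}$. We claim that
$$\sqrt N\,\mathbb E\langle J_l\tilde x,X_l\rangle\to0,\qquad l=2,3.\tag{20}$$

Fix $Y'$ and a linear map $U$ with $\|U\|\le1$. Let $M$ now be the matrix with the independent rows $M_i=N^{-1/2}U^*\bar H_l(Z_i)$. These rows satisfy $\mathbb EM_iM_i^*\preceq U^*U/N$ and $\mathbb E\|M_i\|^4\le C/N^2$. Therefore
$$\mathbb E\|M\|_{\rm op}^4\le\sum_{i,i'}\mathbb E\langle M_i,M_{i'}\rangle^2\le C/N+\|U\|_{\rm op}^2.$$
It follows that
$$\langle J_l,U\rangle=\mathbb E[\langle\tilde F,M\rangle\,|\,Y']\le3\big(C/N+\|U\|_{\rm op}^2\big)^{1/4}.\tag{21}$$
In particular $\|J_l\|\le C$. For fixed $n$, the remainder after the best rank-$n$ approximation of $J_l$ thus has operator norm at most $C/\sqrt n$. Taking $U$ in (21) to be a constant multiple of this remainder shows that its Euclidean norm is at most $Cn^{-1/8}$.

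Averaging polynomially many samples and projecting onto a ball gives a feasible $\hat J$ with $\|\hat J\|\le C$ and $\|\hat J-J_l\|_{L^2}\le N^{-2}$. We may replace $J_l$ by $\hat J$ in (20). Its singular value decomposition gives a feasible splitting
$$\hat J=\sum_{a\le n}V_aw_a^*+U,\qquad\|V_a\|\le C,\quad\|w_a\|=1,\quad\|U\|_{L^2}\le Cn^{-1/8}.$$
By (6) for orders at most four, and since $\|R'\|\le C\sqrt N$,
$$\sqrt N\,|\mathbb E\langle U\tilde x,X_l\rangle|\le Cn^{-1/8}.$$

For the rank-one terms we have $\|\langle V_a,X_l\rangle\|_{L^2}\le CN^{-3/4}$. This is Lemma 11(b) when $l=2$, and it is (6) applied to $V_a\otimes V_a$ when $l=3$. Also $\|\langle w_a,\tilde x\rangle\|_{L^2}\le C$ by Lemma 11(a).

The expression in (20) is therefore at most $Cn^{-1/8}+CnN^{-1/4}+o(1)$ in absolute value. Letting $N\to\infty$ and then $n\to\infty$ proves (20).

**Step 6: the remaining term.** By (17), (18) and (20), we have $\Gamma_{30}\to0$ and
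$$\Gamma_{20}=\frac{2\sqrt2\,\theta^2}{\sigma^2N}\sum_i\mathbb E\big[G_i\langle\bar H_2(Z_i),R'\rangle\big]+o(1).$$
Let $Q_i'$ be the analogue of $Q_i$ for $(W',\theta')$. We make three replacements.

1. Replace $R'$ by $Q_i'$. Their difference is independent of $Z$ and has $L^2$ norm $O(1)$. By Cauchy–Schwarz the error is $o(1)$.
2. Replace $2\sigma^{-2}\bar H_2(Z_i)$ by $\bar H_2(W_i)$. By (18) there is no error.
3. Replace $Q_i'$ by $Q_i$. Their difference is independent of $W_i$ and has $L^2$ norm at most $C\sigma\sqrt N$. The error is at most $C\sigma\|G\|_{L^2}$, with $C$ independent of $\sigma$.

We obtain $\frac12\Gamma_{20}+\Gamma_{01}=\frac12\mathbb E\langle\zeta,G\rangle+O(\sigma)+o(1)$. Since $\sigma$ is arbitrarily small, (19) gives (16). ∎

### E. Conclusion

We have $R^{-1}x-\frac\kappa2h=R^{-1}(x-m)$. Lemma 12, applied to constant multiples of $Rf$ and $RF$, gives
$$\mathbb E\langle x-m,f+Fx\rangle=\mathbb E\langle F,R\rangle+o(1).$$
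Taking $F=0$ proves the first assertion of Theorem 4. Taking $f=0$ gives
$$\mathbb E\,x^*Fx=\mathbb E\langle F,R\rangle+\mathbb E\langle F^*m,x\rangle+o(1).$$
The second assertion follows by applying the first to $F^*m$, truncated to the overwhelming event $\|h\|\le C$. ∎

## Appendix B: Proof of Theorem 6

Theorem 4 with $F=\Pi/d$ gives
$$N\,\mathbb E\|\Pi u\|^2=\mathbb E\langle\Pi,R+mm^*\rangle+o(d).\tag{22}$$
The inner product is at most the sum of the $d$ largest eigenvalues of $R+mm^*$, with equality for the projector in (b). We compute limits in probability. Lemma 10(a) turns them into limits of expectations.

The empirical spectrum of $B$ tends to $\mu_{\rm sc}$, and its extreme eigenvalues tend to $\pm2$ [3]. So its ordered eigenvalues are uniformly close to the semicircle quantiles. The $d$ largest eigenvalues of $R$ therefore sum to $N\mathcal P(\theta;d/N)+o(d)$. By interlacing, adding $mm^*$ moves every eigenvalue except the largest by $o(1)$, uniformly. It remains to show that the largest moves by $\Delta+o(1)$.

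A number $z$ above the spectrum of $R$ is an eigenvalue of $R+mm^*$ exactly when $m^*(z-R)^{-1}m=1$. Parametrize $z>(1-\theta)^{-2}$ by
$$z=\frac1{(1-\theta s)(1-\theta/s)},\qquad\theta<s<1.$$
A direct calculation gives
$$\frac{p(y;\theta)^2}{z-p(y;\theta)}=\frac s{z\theta}\,p(y;\theta)\,p(y;s).$$
As noted in [1], $p(y;\theta)=\sum_k\theta^kU_k(y/2)$, where the Chebyshev polynomials $U_k(y/2)$ are orthonormal for $\mu_{\rm sc}$. Hence
$$\int p(y;\theta)\,p(y;s)\,d\mu_{\rm sc}(y)=\frac1{1-\theta s}.\tag{23}$$
Lemma 10(c) now yields
$$m^*(z-R)^{-1}m\to\frac{\kappa^2\theta(s-\theta)}{2(1-\theta^2)}.$$

The limit equals one at $s=\theta+2(1-\theta^2)/(\kappa^2\theta)$. This point lies in $(\theta,1)$ exactly when $\theta(\kappa^2-2)>2$, and the corresponding value of $z$ is
$$z=\frac{(1+\theta_c)(1+\theta^2/\theta_c)}{(1-\theta^2)^2}=\frac1{(1-\theta)^2}+\Delta.$$
By monotonicity in $z$, the largest eigenvalue tends to this value. If $\theta(\kappa^2-2)\le2$, the limit is below one for all $s<1$, and the largest eigenvalue tends to $(1-\theta)^{-2}$. This proves (a) and (b).

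For (c), by (22) it suffices to show that $\mathbb E\|\Pi m\|^2=o(d)$. Passing to subsequences, we may assume that $d\to\infty$ or that $d$ is bounded. The first case is immediate. In the second, Lemma 10(c) shows that the limiting spectral measure of $m$ has no atom at $2$, so $\|\Pi m\|\to0$.

For (d), Lemma 11(b) shows that $\|\Pi x\|^2-\langle\Pi,R\rangle$ has $L^2$ norm at most $C\sqrt d\,N^{1/4}=o(d)$. The claim follows because $N\mathcal P(\theta;d/N)\ge d/4$. ∎

## Appendix C: Proof of Lemma 9

The assumption $\theta<\theta_*$ enters through the following statement, which plays the role of Yao's XOR lemma [13]. We write $T\cdot u^{\otimes s}$ for the contraction of $T$ with $u$ in any $s$ specified indices.

**Lemma 13.** *Let $\theta<\theta_*$, let $\epsilon\in(0,1)$, and let $S$ be quasi-polynomial. For large $N$, every $T\in\mathcal T(S)$ and every such contraction satisfy $\|T\cdot u^{\otimes s}\|_{L^2}\le\epsilon^s$.*

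*Proof.* See Appendix D. ∎

Let $\Lambda=N^{CL}$ with $C$ large. Suppose that $T\in\mathcal T(S)$ has order less than $L$, and that $l,j\le L$. Symmetrize $T$, form $D^{lj}T^{[s]}$ or $\mathcal D^{lj}T^{[s]}$, and divide by an upper bound, at least one, for its $L^2$ norm. The result lies in $\mathcal T(\Lambda S)$: an unbiased estimate is obtained by sampling $g$ and making one call for each site.

Put $S_n=\Lambda^nS$. Since $S_{L+1}$ is quasi-polynomial, all estimates below hold uniformly for $n\le L$.

### A. The linear response is almost a contraction

We first improve (7) for $(l,j)=(1,0)$. For $T\in\mathcal T(S_n)$ of order less than $L$, we show that
$$\|\mathcal D^{10}T\|_{L^2}\le\|D^{10}T\|_{L^2}\le1+o(1).\tag{24}$$
Differentiate the Hermite expansion of $\mathbb E_g\bar T_i(Y^{i,g+\mu})$ in the off-diagonal coordinates of $\mu$. At $\mu=\mu(x_i,x_i^2)$ this gives
$$\mathbb E_g\big[\bar g\otimes\bar T_i(Y^{i,g+\mu})\big]=\sum_{l\ge1,\,j\ge0}\frac{l\,(\theta x_i)^{l-1}}{\sqrt{l!\,j!}}\Big(\frac{\theta x_i^2}{\sqrt{2N}}\Big)^j\,(D_i^{lj}T)\cdot u^{\otimes(l-1)}.$$
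Stack these identities over $i$. By Bessel's inequality, the left side has $L^2$ norm at most one. The term $(1,0)$ on the right is $D^{10}T$.

By (7) and Lemma 13, the other terms with $l,j\le L$ have total norm at most
$$\sum_{l\ge1,\ (l,j)\ne(1,0)}\frac{C^{1+l+j}\,\epsilon^{l-1}N^{-j/2}}{\sqrt{l!\,j!}}\le C\epsilon+o(1).$$
The remaining terms contribute $o(1)$, by (7) and $\|u\|\le K$. Since $\epsilon$ is arbitrary, (24) follows.

### B. The recursion

This part follows the pattern of the cavity induction for overlap moments [14], with $\alpha_k$ in place of those moments.

We use induction on $q$, and we may assume that $\rho$ is small. Lemma 13 gives $\alpha_k(S_{L+1})\le(\rho/2)^k$. This settles the case $q=0$. It also settles all orders $k\ge L$ for every $q$, since $2^{-L}\le N^{-q/2}$.

Let $q\ge1$, and set
$$\beta_n=\max_{k\ge2q-1}\rho^{-k}\alpha_k(S_n),$$
so that $\beta_{L+1}\le1$. Take $T\in\mathcal T(S_n)$ of order $k$, with $2q-1\le k<L$, and symmetrize it. Equations (8), (9) and (11) give the exact identity
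$$\mathbb E\langle T,u^{\otimes k}\rangle=\sum_{s,l,j}\binom{k-1}s\frac{\theta^{l+j}\,\pi_{1+s+l+2j}}{\sqrt{l!\,j!\,2^j}\;N^{(s+j)/2}}\;\mathbb E\big\langle\mathcal D^{lj}T^{[s]},u^{\otimes(k-1-s+l)}\big\rangle.\tag{25}$$
We bound its terms in four groups.

*Terms with $l>L$ or $j>L$.* By (7) and $\|u\|\le K$, these total at most $C^L/\sqrt{L!}\le\rho^kN^{-q/2}$. From now on $l,j\le L$.

*Terms with $s=j=0$ and $l\le1$.* The term $l=0$ vanishes because $\pi_1=0$. By (24) and $\pi_2=1$, the term $l=1$ is at most $(\theta+o(1))\rho^k\beta_{n+1}$.

*Terms with $s=j=0$ and $l\ge2$.* By (7), these total at most
$$\rho^k\beta_{n+1}\sum_{l\ge2}\frac{C^l\rho^{l-1}}{\sqrt{l!}}\le C_0\,\rho^{k+1}\beta_{n+1},$$
where $C_0$ depends only on $K$.

*Terms with $s+j\ge1$.* Put $q'=\max\{q-s-j,0\}<q$. The new order $k-1-s+l$ is at least $2q'-1$. So the induction hypothesis applies with parameters $q'$ and $\rho/2$. After summing over $l$ and $j$, these terms total at most
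$$CN^{-q/2}(\rho/2)^k\sum_{s\ge0}(Ck/\rho)^sN^{-\max\{s-q,0\}/2}.$$
Since $k<L$, the last sum is $O(k^q)$. The total is therefore $O(\rho^kN^{-q/2})$.

Choose $\rho$ and $\vartheta$ with $\theta+C_0\rho<\vartheta<1$. We have proved
$$\beta_n\le\vartheta\beta_{n+1}+CN^{-q/2}\qquad(0\le n\le L),$$
with $C$ independent of $S$. Iterating gives
$$\beta_0\le\vartheta^{L}+\frac{CN^{-q/2}}{1-\vartheta}=O(N^{-q/2}).\qquad∎$$

## Appendix D: Proof of Lemma 13

We first show that a very small success probability suffices for weak recovery. A related expansion argument for tests and finitely supported priors appears in [12].

**Lemma 14.** *Suppose that, at parameter $\theta$, a feasible unit vector $v$ satisfies $\mathbb P(|\langle v,u\rangle|\ge\epsilon)\ge1/S$ for infinitely many $N$, where $\epsilon>0$ is fixed and $S\ge N$ is quasi-polynomial. Then $\theta\ge\theta_*$.*

*Proof.* In this proof, $\|X\|_\nu=(\mathbb EX^\nu)^{1/\nu}$ for $X\ge0$ and real $\nu\ne0$. For $\nu\le1$ this functional is concave, by the reverse Minkowski inequality.

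Fix $\theta'>\theta$. Choose an integer $\ell$ and a small $\phi>0$ with $\theta\sqrt{1+1/\ell}<\theta'\cos\phi$. Split $[N]$ into $\lceil N/\ell\rceil$ blocks of size at most $\ell$. Give each block one spare index, for a total of $N'$ indices.

Define a random injection $\iota:[N]\to[N']$ independently on each block. It either keeps the block unchanged or replaces one of its indices by the spare index, with all options equally likely.

**Step 1: an inequality for subsampling.** Suppose that changing one coordinate changes $\varphi:[-K,K]^N\to\mathbb R$ by at most $M$. We claim that, for all small $\nu>0$ depending only on $M$ and $\ell$,
$$\big\|\mathbb E_\iota e^{\varphi(x'\circ\iota)}\big\|_{-\nu}\ge\big\|e^{\varphi(x)}\big\|_\nu,\qquad x'\sim\pi^{\otimes N'}.\tag{26}$$

Consider first a single block. Assume $\mathbb E\varphi=0$, and put $s^2=\mathbb E\varphi^2$. Since $|\varphi|\le M\ell$,
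$$\log\mathbb E_\iota e^\varphi\ge U:=\mathbb E_\iota\varphi+c\operatorname{Var}_\iota\varphi$$
for some $c>0$. The variable $U$ is bounded and $\mathbb EU^2\le Cs^2$. The Efron–Stein inequality gives $\mathbb EU\ge c's^2$ with $c'>0$. Thus, for small $\nu$,
$$\mathbb Ee^{-\nu U}\;\mathbb Ee^{\nu\varphi}\le(1-c'\nu s^2+C\nu^2s^2)(1+C\nu^2s^2)\le1.$$
This is (26) for one block.

The general case follows by induction on the number of blocks, as in the tensorization of reverse hypercontractivity [15]. Apply the one-block inequality to the first block. Then use concavity to move its $\nu$-norm inside the average over the other blocks. Averages and $\nu$-norms both preserve the bound $M$ on coordinate differences of the logarithm, so the induction applies.

**Step 2: changing the signal.** There is a compact set $\mathcal X$ of measure at least $1/(3S)$ on which the success probability given $x$ is at least $1/(2S)$. Let $\operatorname{dist}(x)$ be the Hamming distance from $x$ to $\mathcal X$. Call a run *good* if
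$$|\langle v,x\rangle|\ge\epsilon\sqrt N/2\qquad\text{or}\qquad\operatorname{dist}(x)>\epsilon^2N/(16K^2).$$
Changing $n$ coordinates of $x$ changes the mean of $Y$ by at most $C\sqrt n$ in norm. Cauchy–Schwarz with the Gaussian likelihood ratio therefore gives, for every $x$,
$$\mathbb P(\text{good}\mid x)\ge(2S)^{-2}e^{-C\operatorname{dist}(x)}.\tag{27}$$

**Step 3: the reduction.** Let $Y'$ be an instance of size $N'$, with parameter $\theta'$ and signal $x'$. Using a fresh noise matrix $W''$, form
$$Y^a=Y'\cos\phi+W''\sin\phi,\qquad Y^b=Y'\sin\phi-W''\cos\phi.$$
These two instances have independent noises $W^a$ and $W^b$. Put $\tau=\theta\sqrt{N'/N}/(\theta'\cos\phi)$, which is bounded above by a constant less than one.

A *trial* samples $\iota$ and a fresh noise matrix $\tilde W$, and runs the given algorithm on
$$\tau Y^a_{\iota,\iota}+\sqrt{1-\tau^2}\,\tilde W.$$
This input is an instance of size $N$, with parameter $\theta$ and signal $x'\circ\iota$. Let $\Sigma$ be the probability that a trial is good, given $(x',W^a)$.

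Borell's inequality [16] states that the Gaussian noise operator $\mathsf U_\tau$ satisfies $\|\mathsf U_\tau f\|_{-\delta}\ge\|f\|_\delta$ for $f\ge0$, provided $\tau^2\le(1-\delta)/(1+\delta)$. Fix such a $\delta>0$. For $0\le f\le1$, the right side is at least $(\mathbb Ef)^{1/\delta}$.

Apply this for fixed $(x',\iota)$, use (27), and average over $\iota$ by concavity. For $0<\nu\le\delta$ we get
$$\big(\mathbb E[\Sigma^{-\nu}\mid x']\big)^{-1/\nu}\ge(2S)^{-2/\delta}\,\mathbb E_\iota e^{-C\operatorname{dist}(x'\circ\iota)/\delta}.$$
For small $\nu$, (26) now gives
$$\|\Sigma\|_{-\nu}\ge(2S)^{-2/\delta}(3S)^{-1/\nu}\ge S^{-C_1}.$$
By Markov's inequality, $\Sigma\ge S^{-C_1}/N$ with probability at least $1-N^{-\nu}$.

Run $N^2S^{C_1}$ trials. With probability tending to one, some trial is good. By the bounded differences inequality, the second alternative in the definition of a good run has probability $e^{-\Omega(N)}$, so with high probability it occurs in no trial. Embed the outputs in $\mathbb R^{N'}$ through their injections. Some output then satisfies $\langle v,x'\rangle^2/N'\ge\epsilon^2/8$.

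Select the output that maximizes
$$v^*Y^bv=\theta'\sin\phi\,\frac{\langle v,x'\rangle^2}{\sqrt{N'}}+v^*W^bv.$$
The outputs are independent of $W^b$, so with high probability the last term is polylogarithmic for all of them. The selected output therefore satisfies $\langle v,x'\rangle^2/N'\ge\epsilon^2/9$ with probability tending to one. The procedure is feasible, so $\theta'\ge\theta_*$. Let $\theta'\downarrow\theta$. ∎

We now prove Lemma 13.

**A list from a tensor.** Suppose that a tensor $V$ of order $k$, with $N^k\le S$, satisfies $\|V\cdot u^{\otimes s}\|>\delta^s\|V\|$ for a constant $\delta>0$. We construct from $V$ a list of $S^{O(1)}$ unit vectors, one of which satisfies $\langle v,u\rangle^2>\delta^2/2$.

We use Maurey's sampling argument [17]. Let $n=\lceil2K^2/\delta^2\rceil$, and let $\mathcal Z$ be the set of vectors
$$z=\frac{K\sqrt N}n\sum_{a=1}^n\eta_ae_{i_a},\qquad\eta_a=\pm1,\quad i_a\in[N].$$
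Choose the pairs $(i_a,\eta_a)$ independently, with $i_a$ uniform and $\mathbb E[\eta_a|i_a]=x_{i_a}/K$. Given $x$, the vector $z$ then has mean $u$ and covariance at most $(\delta^2/2)I$.

For each $j<s$, contract the first $j$ specified indices of $V$ with elements of $\mathcal Z$ in all possible ways. List the normalized nonzero fibers of the resulting tensors along the next specified index. This list has size $S^{O(1)}$ and does not depend on $u$.

If no listed vector had the required correlation, each of these partial contractions $V'$ would satisfy
$$\mathbb E_z\|V'\cdot z\|^2\le\|V'\cdot u\|^2+\tfrac{\delta^2}2\|V'\|^2\le\delta^2\|V'\|^2.$$
Iterating with independent copies of $z$ and applying Jensen's inequality would give $\|V\cdot u^{\otimes s}\|\le\delta^s\|V\|$, a contradiction.

**Conclusion.** Suppose that Lemma 13 fails for infinitely many $N$, necessarily with $s\ge1$. Consider the event
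$$\|T\cdot u^{\otimes s}\|^2>(\epsilon/2)^{2s}(\|T\|^2+1).$$
Its complement contributes at most $\epsilon^{2s}/2$ to $\mathbb E\|T\cdot u^{\otimes s}\|^2$. Since $\|T\cdot u^{\otimes s}\|^2\le K^{2s}S$ always, the event has probability at least $S^{-O(1)}$.

Averaging $S^{O(1)}$ runs gives a tensor $V$ with $\|V-T\|\le(\epsilon/8K)^s$, with conditional probability at least $1/2$. When both events hold,
$$\|V\cdot u^{\otimes s}\|\ge(\epsilon/2)^s\,\frac{\|T\|+1}{\sqrt2}-(\epsilon/8)^s>(\epsilon/8)^s\|V\|.$$
Form the list for $\delta=\epsilon/8$ and output a uniformly random member. This is feasible, and it achieves $|\langle v,u\rangle|\ge\epsilon/12$ with probability at least $S^{-O(1)}$. Lemma 14 then contradicts $\theta<\theta_*$. ∎

## Appendix E: Proof of Lemma 10

The extreme eigenvalues of $A$ and $B$ tend to $\pm2$ [3]. By concentration, the truncation in the definition of $p$ is inactive for $A$, $B$ and all $A^{(i)}$ with overwhelming probability.

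Let $R_A=p(A;\theta)$, and let $h_A$ be the analogue of $h$ for $R_A$. On this event $R-R_A=\theta^2Ruu^*R_A$. Since $u$ is independent of $A$, Hoeffding's inequality gives
$$\|h-h_A\|\le C\|R_Au\|_\infty\le C\log N/\sqrt N$$
with overwhelming probability. So it suffices to study $h_A$.

The central limit theorem for linear statistics of functions analytic near $[-2,2]$ [18] shows that $\operatorname{Tr}R_A-N\int p\,d\mu_{\rm sc}$ is tight. Here $\int p\,d\mu_{\rm sc}=1$. By Gaussian concentration, all moments of $\operatorname{Tr}R_A-N$ are therefore bounded.

**(a)** By symmetry, each entry of $h_A$ has mean $O(1/N)$. Given the spectrum, the eigenvectors of $A$ are Haar distributed. Each entry of $h_A$ therefore has conditional variance
$$\frac2{N+2}\Big(\frac1N\operatorname{Tr}R_A^2-\Big(\frac1N\operatorname{Tr}R_A\Big)^2\Big).$$
With (23), this gives $\mathbb E\|h_A\|^2\to2\theta^2/(1-\theta^2)$.

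The norm of $h_A$ and each of its entries are $C/\sqrt N$-Lipschitz functions of $W$. Gaussian concentration proves (a). It also shows that $\|h_A\|^2\to2\theta^2/(1-\theta^2)$ in probability.

**(b)** The Schur complement formula gives $(R_A)_{ii}=1/(1-\delta_i)$, where
$$\delta_i=\zeta_i+\theta^2\big(N^{-1}\operatorname{Tr}\bar Q_i-1\big).$$
By interlacing, $\operatorname{Tr}\bar Q_i=\operatorname{Tr}R_A+O(1)$. So $\|\delta_i-\zeta_i\|_{L^2}=O(1/N)$ and $\mathbb E\delta_i^4=O(N^{-2})$. Since $(h_A)_i=\delta_i+\delta_i^2(R_A)_{ii}$, we obtain $\mathbb E\|h_A-\zeta\|^2=O(1/N)$.

**(c)** By approximation, we may assume that $\varphi$ is a polynomial. Each term in the expansion of $h_A^*(\varphi(B)-\varphi(A))h_A$ contains a factor $\langle h_A,A^ju\rangle$. Given $A$, this factor has second moment $\|A^jh_A\|^2/N$. So we may replace $\varphi(B)$ by $\varphi(A)$.

Conjugating $A$ by a diagonal matrix of random signs preserves its law and leaves $h_A$ unchanged. Averaged over the signs, the square of the off-diagonal part of $h_A^*\varphi(A)h_A$ equals
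$$2\sum_{i\ne j}(h_A)_i^2\,(h_A)_j^2\,\varphi(A)_{ij}^2\le2\|h_A\|_\infty^2\,\|h_A\|^2\,\|\varphi(A)\|_{\rm op}^2.$$
This tends to zero in probability. By Gaussian concentration, the diagonal entries of $\varphi(A)$ tend uniformly to $\int\varphi\,d\mu_{\rm sc}$. Together with the limit of $\|h_A\|^2$, this proves (c). ∎
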